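\documentclass[pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,dsfont,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newenvironment{proof}{\noindent\textbf{Proof.}~}{\hfill$\blacksquare$\medskip}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\tro}{\operatorname{Tr}_{\mathrm{out}}}
\newcommand{\trb}{\operatorname{Tr}_{\mathrm{Bob}}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathds{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\proj}[1]{\ketbra{#1}{#1}}
\newcommand{\Epar}{E^{\mathrm{par}}}
\newcommand{\Eseq}{E^{\mathrm{seq}}}

\begin{document}

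\title{Exact PPT entanglement cost of finite-dimensional states and channels:\\
a short proof of a corrected formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang and Wilde stated that the exact entanglement cost of a quantum channel under
completely PPT-preserving operations equals its $\kappa$-entanglement, for both parallel
and sequential simulation. The additivity claim behind this statement is known to fail,
and the statement itself is false: we give a four-level channel with
$\kappa$-entanglement $\log_2(5/3)$ whose two costs are $\log_2(3/2)$. We prove a
corrected theorem for all finite-dimensional channels. The parallel and sequential costs
coincide, are additive, and are given by one single-letter semidefinite program, in which
the constraint defining the $\kappa$-entanglement is iterated $\lceil D/2\rceil$ times,
where $D$ is the dimension of the Choi operator. For states, this is a shorter,
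self-contained proof of a recent formula of Mele, Sen, and Lami, built around their
interpolation. The sequential protocol uses an explicit catalyst that is returned exactly
after every round. Infinite-dimensional channels are not treated.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

Shared entanglement lets two distant parties prepare states, and imitate channels, that
their free operations alone cannot produce. The \emph{exact entanglement cost} is the
number of ebits needed per copy when no error is tolerated. If the free operations are
the channels of Rains \cite{Rains}, which completely preserve positivity of the partial
transpose (PPT), the problem becomes one about semidefinite inequalities. Audenaert,
Plenio, and Eisert \cite{APE} solved it for a large class of states.

A channel can be simulated in two senses. A \emph{parallel} simulator receives all of its
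$n$ inputs together \cite{BBCW}. A \emph{sequential} simulator must deliver each output
before it receives the next input \cite{Wilde}. The main theorem of Wang and Wilde
\cite{WW} asserts that both exact costs equal the $\kappa$-entanglement $E_\kappa$, for
every channel between separable Hilbert spaces. In finite dimensions, $E_\kappa$ is given
by a semidefinite program (SDP).

That assertion is false. It rests on the additivity of $E_\kappa$, whose proof takes the
tensor product of two upper bounds on operators that need not be positive. Lami, Mele,
and Regula \cite{LMR} found a state for which additivity fails, and the claim was
withdrawn in an erratum \cite{Errata}.

For finite-dimensional states, the formula has since been repaired. The cost is the
regularization of $E_\kappa$ \cite{WW,Errata}. It is also the common limit of two
hierarchies of SDPs, the lower bounds $\chi_p$ and the upper bounds $\kappa_p$
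\cite{LMR}. Mele, Sen, and Lami \cite{MSL} proved that the limit is reached at a level
of about half the total dimension, and Brinster \emph{et al.}\ \cite{Brinster} showed
that no fixed level of the lower hierarchy suffices in all dimensions.

Channels pose a further question. Regularization does not restore the equality of the
two costs, because a sequential simulator cannot wait for a block of inputs. Das,
B\"auml, and Horodecki \cite[Proposition~S11]{DBH} proved the equality under a
binegativity condition and a marginal condition on the Choi state. We know of no valid
earlier proof for all finite-dimensional channels.

\subsection{Summary of results}

Since the theorem of \cite{WW} cannot be proved as stated, we prove it with two changes:
the SDP is longer, and \emph{all systems are finite-dimensional}.
Section~\ref{sec:measure} defines programs $K_1\ge K_2\ge\cdots$, of which the first is
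$2^{E_\kappa}$. In Section~\ref{sec:cost} we show that the parallel and sequential costs
of a channel $\cN$, whose Choi operator acts on a space of dimension $D$, are
\begin{equation}\label{eq:main}
\Epar(\cN)=\Eseq(\cN)=\log_2K_{\lceil D/2\rceil}(\cN).
\end{equation}
Bipartite states are included as a special case. The cost is additive, and it is the
supremum of the costs of the states that $\cN$ generates from pure inputs. These
conclusions of \cite{WW} therefore survive in finite dimensions.
Section~\ref{sec:example} shows, by a calculation that can be done by hand, that
$K_{\lceil D/2\rceil}$ cannot be replaced by $K_1$.

The shortest earlier route that we know to the formula for states passes through the
regularized formula of \cite{WW}, the two hierarchies of \cite{LMR}, and the collapse
theorem of \cite{MSL}. We work with a single program. Its dual lacks exactly one of the
inequalities needed to take tensor products, and Lemma~\ref{lem:close} supplies that
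inequality. The interpolation in this lemma is due to Mele, Sen, and Lami
\cite[Lemma~2]{MSL}. We apply it directly to the dual of $K_p$, which removes the lower
hierarchy and its comparison with the upper one. We also replace their counting argument
for the starting index by one maximization. No twirling, one-shot characterization, or
regularized entanglement measure is needed.

The main new ingredient is the catalyst of Lemma~\ref{lem:cat}, which is used only for
the sequential cost. Beyond linear algebra, the proofs assume only Choi's theorem,
teleportation, and SDP duality.

\section{Iterated $\kappa$-entanglement of states and channels}
\label{sec:measure}

\subsection{Chains and the definition of the measure}

Every system is finite-dimensional, has a fixed basis, and belongs to Alice or to Bob.
We write $X^\Gamma$ for the transpose of $X$ on all of Bob's systems. The involution
$\Gamma$ preserves adjoints, traces, and the Hilbert--Schmidt inner product. An operator
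$X$ is \emph{PPT} if $X\ge0$ and $X^\Gamma\ge0$. The maximally entangled state $\Phi_M$
of Schmidt rank $M$ satisfies $\|\Phi_M^\Gamma\|=1/M$, where $\|\cdot\|$ is the operator
norm.

The Choi operator of a map $\cN$ is $J=\sum_{x,y}\ketbra xy\ox\cN(\ketbra xy)$, and
$\tro$ is the trace over the output systems. A bipartite channel $\cP$ is a \emph{PPT
channel} (is completely PPT-preserving) if $\Gamma\circ\cP\circ\Gamma$ is completely
positive. Equivalently, its Choi operator is PPT.

The channels $\cN$ to be simulated take an input $A$ from Alice, and return an output
$A'$ to Alice and an output $B$ to Bob. Trivial $A'$ gives the point-to-point channels of
\cite{WW}, and trivial $A$ gives bipartite states. Throughout, $J$ is the Choi operator
of $\cN$ and $D=d_Ad_{A'}d_B$.

For Hermitian operators, let $X\le_jY$ mean $X\le Y$ when $j$ is even, and
$X^\Gamma\le Y^\Gamma$ when $j$ is odd.

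\begin{definition}[Chain]
A \emph{chain of length $p$} is a sequence $X=(X_j)_{j\ge0}$ of Hermitian operators such
that $X_j=X_p$ for all $j\ge p$ and
\begin{equation}\label{eq:chain}
X_j\pm X_{j-1}\ge_j0\qquad\text{for all }j\ge1\text{ and both signs}.
\end{equation}
Its final value $X_p$, which is PPT by \eqref{eq:chain}, is also written $X_\infty$.
\end{definition}

\begin{definition}[Iterated $\kappa$-entanglement]
For $p\ge1$, let
\begin{equation}\label{eq:primal}
K_p(\cN)=\min\{\|\tro X_p\|:\ X\text{ is a chain of length }p,\ X_0=J\},
\end{equation}
and put $K(\cN)=K_{\lceil D/2\rceil}(\cN)$.
\end{definition}

This is an SDP in $p$ matrices of size $D$. Its constraints are \eqref{eq:chain} for
$j\le p$, together with $X_p\ge_{p+1}0$. In particular, $\log_2K_1$ is the
$\kappa$-entanglement of \cite{WW}. For states, $K_p$ is the program $\kappa_p$ of
\cite{LMR}; related constraints appear in \cite{WJZ}. A chain of length $p$ also has
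length $p+1$, so $K_{p+1}\le K_p$.

Bob holds no input, so $\tro X^\Gamma=\tro X$. Every chain in \eqref{eq:primal}
therefore obeys
\begin{equation}\label{eq:marg}
\1_A=\tro X_0\le\tro X_1\le\dots\le\tro X_p .
\end{equation}
Hence $K_p\ge1$. Since $X_j\ge_j0$, it also follows that the sublevel sets in
\eqref{eq:primal} are compact, so the minimum is attained.

We need three elementary facts. The first two underlie the hierarchies of \cite{LMR}, and
the third is used in \cite{Brinster}.

\begin{lemma}\label{lem:chain}
Let $X$ and $Y$ be chains.
(a) The sequence $(X_j\ox Y_j)_j$ is a chain.
(b) If $X$ and $Y$ act on the same space, then $\tr X_0Y_0\le\tr X_\infty Y_\infty$.
(c) If $X$ has length $p$ and $X_0\ge0$, then $X_0+\dots+X_p$ is PPT.
\end{lemma}

\begin{proof}
Part (a) follows from
\[
2(X_j\ox Y_j\pm X_{j-1}\ox Y_{j-1})
=(X_j+X_{j-1})\ox(Y_j\pm Y_{j-1})+(X_j-X_{j-1})\ox(Y_j\mp Y_{j-1}).
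\]
The same identity, with the trace of the product in place of $\ox$, shows that
$\tr X_jY_j$ is nondecreasing. This gives (b). For (c), the grouping
$X_0+(X_1+X_2)+\cdots$ shows that the sum is $\ge_00$, and the grouping
$(X_0+X_1)+(X_2+X_3)+\cdots$ shows that it is $\ge_10$. An unpaired last term is harmless
because $X_p$ is PPT.
\end{proof}

\subsection{Dual representation and additivity}

The dual of \eqref{eq:primal} is
\begin{equation}\label{eq:dual}
K_p(\cN)=\sup\{\tr JY_0:\ Y_j\pm Y_{j-1}\ge_j0\ \ (1\le j\le p),\ \
Y_p\le_{p+1}\rho\ox\1\},
\end{equation}
where $\rho$ ranges over density operators on $A$. To see this, minimize $\lambda$
subject to $\tro X_p\le\lambda\1$, and give this constraint the multiplier $\rho\ge0$.
Give $X_j-X_{j-1}$ and $X_j+X_{j-1}$ the multipliers $U_j,V_j\ge_j0$, and give $X_p$ the
multiplier $S\ge_{p+1}0$. The Lagrangian is bounded below exactly when
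\[
\tr\rho=1,\qquad U_j+V_j=U_{j+1}-V_{j+1}\quad(1\le j<p),\qquad U_p+V_p+S=\rho\ox\1,
\]
and it then equals $\tr J(U_1-V_1)$. Setting $Y_j=U_j+V_j$ and $Y_{j-1}=U_j-V_j$ gives
\eqref{eq:dual}. A strictly feasible SDP with finite value has no duality gap \cite{VB},
and $X_j=(\|J^\Gamma\|+j)\1$ for $1\le j\le p$, with large $\lambda$, is strictly
feasible.

A feasible point of \eqref{eq:dual}, continued by $Y_j=\rho\ox\1$ for $j>p$, satisfies
every inequality of a chain except possibly $Y_{p+1}+Y_p\ge_{p+1}0$. For $p=1$, this is
the inequality missing from the additivity proof in \cite{WW}. For $p\ge D/2$ it can be
imposed without loss.

\begin{lemma}[The missing inequality; after \cite{MSL}]\label{lem:close}
Let $Y_0,\dots,Y_p$ be Hermitian operators on a space of dimension $D\le2p$. Suppose that
$Y_j\pm Y_{j-1}\ge_j0$ for $1\le j\le p$ and that $Y_p\le_{p+1}\1$. Then there is a chain
$Z$ with $Z_0=Y_0$ and $Z_\infty=\1$.
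\end{lemma}

\begin{proof}
Put $Y_j=\1$ for $j>p$, and define
\[
C_j=Y_j-Y_{j-1}\ge_j0,\qquad P_j=C_{j+2}+C_{j+4}+\cdots\ge_j0 .
\]
The sums are finite, and $\1-Y_j=P_j+P_{j-1}$ by telescoping.

The function $f(j)=\tr Y_j-2j$ satisfies $f(p+1)\le-2\le f(1)$. Its maximum over
$1\le j\le p+1$ is therefore attained at some $k\le p$. The traces $\tr Y_j$ are
nondecreasing, so for $k<j\le p+1$ we have $\tr C_j\le\tr Y_j-\tr Y_k\le2(j-k)$. Thus
\begin{equation}\label{eq:small}
C_j\le_j2(j-k)\1\qquad(k<j\le p+1).
\end{equation}

Let $N=p+1-k$. Set $Z_j=Y_j$ for $j<k$ and for $j>p+1$, and
\[
NZ_j=(p+1-j)Y_j+(j-k)\1+P_j\qquad(k\le j\le p+1).
\]
Then $Z_0=Y_0$, $Z_{p+1}=\1$, and $Z_k\ge_kY_k\ge_k\pm Z_{k-1}$. For $k<j\le p+1$,
\begin{align*}
N(Z_j-Z_{j-1})&=(p+1-j)\,C_j+P_j+P_{j-2},\\
N(Z_j+Z_{j-1})&=(p+1-j)(Y_j+Y_{j-1})+2(j-k)\1-C_j .
\end{align*}
Both right-hand sides are $\ge_j0$. For the second, use \eqref{eq:small} and note that
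$Y_{p+1}+Y_p$ has coefficient zero.
\end{proof}

\begin{proposition}[Dual representation]\label{prop:dual}
For every integer $p\ge D/2$,
\begin{equation}\label{eq:two}
K_p(\cN)=K(\cN)=\sup\{\tr JZ_0:\ Z\text{ is a chain of any length},\
Z_\infty=\rho\ox\1\},
\end{equation}
where $\rho$ ranges over density operators on $A$, or only over invertible ones.
\end{proposition}

\begin{proof}
For $X$ as in \eqref{eq:primal} and $Z$ as in \eqref{eq:two}, Lemma~\ref{lem:chain}(b)
gives $\tr JZ_0\le\tr X_p(\rho\ox\1)\le\|\tro X_p\|$. So the supremum is at most $K_p$.

Conversely, we may restrict \eqref{eq:dual} to invertible $\rho$, by mixing in a small
multiple of the feasible point $\rho=\1_A/d_A$, $Y_j=\1/d_A$. Conjugation by
$\rho^{\pm1/2}$ acts on Alice's side, so it preserves both orders. Conjugate the $Y_j$ by
$\rho^{-1/2}$, apply Lemma~\ref{lem:close}, and conjugate back. The result is a chain
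from $Y_0$ to $\rho\ox\1$, so the supremum is at least $K_p$. It does not depend on $p$.
\end{proof}

\begin{corollary}[Additivity]\label{cor:add}
For finite-dimensional channels $\cN$ and $\cM$ as above,
$K(\cN\ox\cM)=K(\cN)K(\cM)$. Moreover, $K(\cN)=\sup_\rho K(\sqrt\rho\,J\sqrt\rho)$,
where $\sqrt\rho\,J\sqrt\rho$ is regarded as a state shared across $AA':B$.
\end{corollary}

\begin{proof}
Take $p$ large enough for all three channels. By Lemma~\ref{lem:chain}(a), tensor
products of feasible points are feasible in both \eqref{eq:primal} and \eqref{eq:two}.
This gives the two inequalities in the first claim. For the second, conjugation by
$\sqrt\rho$ sends chains ending in $\1$ to chains ending in $\rho\ox\1$, and it does so
bijectively when $\rho$ is invertible. Now apply \eqref{eq:two} to the state and to the
channel.
\end{proof}

\section{Exact entanglement cost of states and channels}
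\label{sec:cost}

\subsection{Exact parallel simulation}

Let $M_n^{\mathrm{par}}$ be the least $M$ for which some PPT channel $\cP$ satisfies
$\cP(\,\cdot\ox\Phi_M)=\cN^{\ox n}$. The exact parallel cost is
$\Epar(\cN)=\limsup_n\frac1n\log_2M_n^{\mathrm{par}}$.

One protocol serves for both simulation tasks. As in \cite{APE,WW}, it is built on the
test $\{\Phi_M,\1-\Phi_M\}$. It also has room for an auxiliary state, which will be
trivial in the parallel case.

\begin{definition}[Catalyst]
A \emph{catalyst of length $p$} is a chain $W$ of length $p$ in which $W_0$ is a nonzero
projector. Its \emph{state} is $\omega=W_0/\tr W_0$. With $t_j=\tr W_j/\tr W_0$, its
\emph{overhead} is
\begin{equation}\label{eq:overhead}
h=\max\Big\{\Big\|\sum_{j=0}^pt_j|W_j|\Big\|,\
\Big\|\sum_{j=0}^pt_j|W_j^\Gamma|\Big\|\Big\}\ge1 .
\end{equation}
\end{definition}

The trivial catalyst, with $W_j=1$ on one-dimensional systems, has overhead $p+1$.

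\begin{proposition}[One round]\label{prop:round}
Let $X$ be a chain of length $p\ge1$ with $X_0=J$, and let $\lambda=\|\tro X_p\|$. Let
$W$ be a catalyst of length $p$ with state $\omega$ and overhead $h$. If the positive
integers $M,L$ satisfy $M\ge\lambda hL+2$, then there is a PPT channel $\cP$ such that
\begin{equation}\label{eq:round}
\cP(\xi\ox\omega\ox\Phi_M)=\cN(\xi)\ox\omega\ox\Phi_L
\qquad\text{for every operator }\xi\text{ on }A.
\end{equation}
\end{proposition}

\begin{proof}
Define
\[
E_0=\Phi_M,\quad E_j=\frac{\1-\Phi_M}{M-1},\qquad
\Psi_0=\Phi_L,\quad\Psi_j=\frac{\1}{L}\qquad(j\ge1).
\]
Both sequences are chains, since $E_1^\Gamma\ge\1/M\ge\pm\Phi_M^\Gamma$ and
$\1/L\ge\pm\Phi_L^\Gamma$. The full transposes $W_j^{\mathsf T}$ also form a chain. By
Lemma~\ref{lem:chain}(a) and (c), the operator
\[
S=\sum_{j=0}^pX_j\ox W_j^{\mathsf T}\ox\frac{W_j}{\tr W_0}\ox E_j\ox\Psi_j
\]
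is PPT. Read it as a Choi operator in which $W_j^{\mathsf T}$ and $E_j$ act on inputs,
while $W_j$ and $\Psi_j$ act on outputs. The corresponding map satisfies
\eqref{eq:round}, because $\tr W_0\omega=1$ and $\tr E_j\Phi_M=0$ for $j\ge1$.

It remains to make this map trace preserving. Consider
\[
T=\tro S=\sum_{j=0}^p\tro X_j\ox t_jW_j^{\mathsf T}\ox(\tr\Psi_j)E_j .
\]
Bound each term by its absolute value, and use \eqref{eq:marg} and \eqref{eq:overhead}.
Since $W_0\le\1$, and $\tr\Psi_j=L$ for $j\ge1$,
\[
T\le\1\ox\1\ox\Big(\Phi_M+\frac{\lambda hL}{M-1}(\1-\Phi_M)\Big)\le\1 .
\]
For every $j\ge0$ we have
$(\tr\Psi_j)\|E_j^\Gamma\|\le L\,\frac{1+1/M}{M-1}\le\frac L{M-2}$, so in the same way
\[
T^\Gamma\le\frac{\lambda hL}{M-2}\,\1\le\1 .
\]
Thus $\1-T$ is PPT. If $\ket0$ is a product basis vector of the outputs, then
$S+(\1-T)\ox\proj0$ is the Choi operator of a PPT channel. The added term contributes
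only the trace lost by $S$, and no trace is lost on the inputs in \eqref{eq:round}.
\end{proof}

\begin{theorem}[Parallel cost]\label{thm:par}
Let $\cN_{A\to A'B}$ be a finite-dimensional channel and let $p=\lceil D/2\rceil$. For
every $n\ge1$,
\[
K(\cN)^n\le M_n^{\mathrm{par}}\le(p+1)K(\cN)^n+3 .
\]
In particular, $\Epar(\cN)=\log_2K(\cN)$.
\end{theorem}

\begin{proof}
Suppose that $\cP(\,\cdot\ox\Phi_M)=\cN^{\ox n}$, and let $R\ge0$ be the Choi operator of
$\cP(\,\cdot\ox\1/M)$. Then $\tro R=M\1$. Moreover, $(R\pm J^{\ox n})^\Gamma$ is the Choi
operator of the completely positive map
\[
(\Gamma\circ\cP\circ\Gamma)\big(\,\cdot\ox(\1/M\pm\Phi_M^\Gamma)\big).
\]
So $(J^{\ox n},R,R,\dots)$ is a chain, and Corollary~\ref{cor:add} gives
$M\ge K_1(\cN^{\ox n})\ge K(\cN^{\ox n})=K(\cN)^n$.

For the upper bound, let $X$ be optimal in \eqref{eq:primal}. Apply
Proposition~\ref{prop:round} to $\cN^{\ox n}$ with the chain $(X_j^{\ox n})_j$, the
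trivial catalyst, and $L=1$.
\end{proof}

This completes the proof for states and for parallel simulation of channels.

\subsection{Exact sequential simulation}

Following \cite{WW}, an exact sequential simulation of $n$ uses consists of PPT channels
$\cP^{(1)},\dots,\cP^{(n)}$ and a shared memory that starts in the state $\Phi_M$. The
channel $\cP^{(i)}$ takes the $i$th input and the current memory, and it produces the
$i$th output and the next memory. With the last memory discarded, the composition must
equal $\cN^{\ox n}$. Let $M_n^{\mathrm{seq}}$ be the least possible $M$, and put
$\Eseq(\cN)=\limsup_n\frac1n\log_2M_n^{\mathrm{seq}}$. The composition is itself a
parallel simulation, so $\Eseq\ge\Epar$.

A parallel simulator pays the overhead $h$ once, while a sequential simulator pays it in
every round. We therefore need catalysts with overhead close to one. Their size does not
affect the rate, since they are prepared only once.

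We build them by adding one term at the front of a chain. The new first term is a twisted
maximally entangled state, as in the theory of private states \cite{HHHO}. The twist is
chosen so that the absolute value of its partial transpose consists almost entirely of
copies of the old first term. A Fourier matrix, placed as in \cite{HPHH}, suppresses the
remainder.

\begin{lemma}[Catalysts with small overhead]\label{lem:cat}
For every $p\ge0$ and $\varepsilon>0$, there is a finite-dimensional catalyst of length
$p$ with overhead less than $1+\varepsilon$.
\end{lemma}

\begin{proof}
Call an operator \emph{flat} if it is a positive multiple of a projector that is diagonal
in the fixed product basis. Flat operators are fixed by $\Gamma$, and tensoring with one
preserves both orders. We use induction on $p$, with the additional requirement that
$\trb W_0$ be flat. For $p=0$, take the trivial catalyst. Now let $W$ be such a catalyst
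of length $p$, with overhead $h<1+\varepsilon$. Write
$W_0=\sum_{k=0}^{r-1}\proj{\psi_k}$ with orthonormal $\psi_k$, and put
$\beta=\|\trb W_0\|$.

\emph{The twist.} Give Alice a register $\mathbb C^r$, and give each party a register
$\mathbb C^\ell$. On the enlarged bipartite space $\cH$, define $G=G_1\ox G_2$ by
\[
G_1=\sum_{k=0}^{r-1}\ketbra{00}{\psi_k}\ox\ketbra k0,\qquad
G_2=\frac1{\sqrt\ell}\sum_{x,y=0}^{\ell-1}e^{2\pi ixy/\ell}\ketbra{xx}{yy}.
\]
With $\Delta=\proj0\ox\sum_x\proj{xx}$, we have
\[
G^\dagger G=W_0\ox\Delta,\qquad GG^\dagger=\proj{00}\ox\1_r\ox\sum_x\proj{xx}.
\]
Expanding the $\psi_k$ in Bob's basis gives
$(G_1^\Gamma)^\dagger G_1^\Gamma=\trb W_0\ox\proj0\ox\proj0$. Also,
$\sqrt\ell\,G_2^\Gamma=\sum_{x,y}e^{2\pi ixy/\ell}\ketbra{xy}{yx}$ is unitary. Put
\[
\delta=\beta/\ell,\qquad U=\delta^{-1/2}G^\Gamma,\qquad Q=U^\dagger U,\qquad q=\tr Q,
\qquad c=\|(UU^\dagger)^\Gamma\|.
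\]
Then $Q$ is a tensor product of local diagonal projectors, and so $UQ=U$. The constant
$c$ does not depend on $\ell$, because $UU^\dagger$ is a fixed operator tensored with the
identity on $\mathbb C^\ell\ox\mathbb C^\ell$. Since $\Gamma$ preserves the
Hilbert--Schmidt norm, $\tr GG^\dagger=\tr(W_0\ox\Delta)=\delta q$. Fix $\ell$ so large
that
\begin{equation}\label{eq:ell}
c\,\delta\sum_{j=0}^pt_j<\varepsilon .
\end{equation}

\emph{The new chain.} Take $m\ge2$ copies of $\cH$, and give each party a flag register
$\mathbb C^m$. Let $[R]_a$ denote $R$ on copy $a$, tensored with $Q$ on all other copies.
For $a\ne b$, let $[R,R']_{ab}$ denote $R$ on copy $a$ and $R'$ on copy $b$, again with
$Q$ elsewhere. Set
\[
V=\frac1{\sqrt m}\sum_a\ket{aa}\ox[U]_a,\qquad W_0'=VV^\dagger .
\]
Since $V^\dagger V=Q^{\ox m}$, the operator $W_0'$ is a projector of rank $q^m$. Its
marginal $\trb W_0'=\frac1m\sum_a\proj a\ox\trb[UU^\dagger]_a$ is flat, because $\trb Q$
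and $\trb UU^\dagger=\delta^{-1}\trb GG^\dagger$ are flat. Its partial transpose is
\[
(W_0')^\Gamma=\frac1m\sum_a\proj{aa}\ox[(UU^\dagger)^\Gamma]_a
+\frac1{m\delta}\sum_{a\ne b}\ketbra{ab}{ba}\ox[G,G^\dagger]_{ab}.
\]
The second sum is Hermitian, and its square is the projector
$\sum_{a\ne b}\proj{ab}\ox[GG^\dagger,W_0\ox\Delta]_{ab}$. This projector is therefore
its absolute value. For $j\ge0$, define
\[
W_{j+1}'=\frac cm\sum_a\proj{aa}\ox[\1]_a
+\frac1{m\delta}\sum_{a\ne b}\proj{ab}\ox[GG^\dagger,W_j^\Gamma\ox\Delta]_{ab}.
\]
Then $(W_1')^\Gamma\ge|(W_0')^\Gamma|$, which gives $W_1'\pm W_0'\ge_10$. For $j\ge1$,
the inequalities $W_{j+1}'\pm W_j'\ge_{j+1}0$ follow from
$(W_j\pm W_{j-1})^\Gamma\ge_{j+1}0$, since all other factors are flat. So $W'$ is a
catalyst of length $p+1$.

\emph{The overhead.} Taking traces gives $t_0'=1$ and
\[
t_{j+1}'=\frac{c\dim\cH}{q}+(m-1)\,\delta\,t_j,\qquad\text{so that}\qquad
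\lim_{m\to\infty}\frac{t_{j+1}'}m=\delta\,t_j .
\]
Every $W_j'$ and $(W_j')^\Gamma$ preserves the subspace on which the two flags agree, and
also its complement. On the first subspace, each of the two sums in \eqref{eq:overhead}
for $W'$ has norm at most
\[
\max\Big\{1,\frac cm\Big\}+\frac cm\sum_{j=0}^pt_{j+1}'
\ \longrightarrow\ 1+c\,\delta\sum_{j=0}^pt_j .
\]
On the complement, the term $j=0$ has norm at most $1/(m\delta)$, and the other terms are
block diagonal in $(a,b)$. There each sum has norm at most
\[
\frac1{m\delta}+\max\Big\{\Big\|\sum_{j=0}^p\frac{t_{j+1}'}{m\delta}|W_j^\Gamma|\Big\|,\
\Big\|\sum_{j=0}^p\frac{t_{j+1}'}{m\delta}|W_j|\Big\|\Big\}\ \longrightarrow\ h .
\]
Both limits are less than $1+\varepsilon$, the first by \eqref{eq:ell}. A sufficiently
large $m$ completes the induction.
\end{proof}

\begin{theorem}[Sequential cost]\label{thm:seq}
For every finite-dimensional channel $\cN_{A\to A'B}$,
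\[
\Eseq(\cN)=\Epar(\cN)=\log_2K(\cN).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:par}, only the upper bound on $\Eseq$ remains. Fix $\varepsilon>0$,
and put $p=\lceil D/2\rceil$ and $\mu=(1+\varepsilon)K(\cN)\ge1$. Take an optimal chain
in \eqref{eq:primal} and a catalyst of length $p$ from Lemma~\ref{lem:cat}, with state
$\omega$. As in \cite{WW}, each round passes its unused entanglement to the next. Define
\[
L_n=1,\qquad L_{i-1}=\lceil\mu L_i\rceil+2\le\mu L_i+3,
\]
so that $L_0\le(3n+1)\mu^n$. Proposition~\ref{prop:round} provides PPT channels with
\[
\cP^{(i)}(\xi\ox\omega\ox\Phi_{L_{i-1}})=\cN(\xi)\ox\omega\ox\Phi_{L_i}
\]
for all operators $\xi$. Started with the memory $\omega\ox\Phi_{L_0}$, their composition
agrees with $\cN^{\ox n}$ on product operators, and hence on all operators.

Let $d$ be the dimension of Bob's part of $\omega$. At the start of the first round,
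Alice prepares $\omega$ and teleports that part to Bob. This is a PPT channel and
consumes $\Phi_d$. Thus $M_n^{\mathrm{seq}}\le d(3n+1)\mu^n$, with $d$ independent of
$n$, and so $\Eseq(\cN)\le\log_2\mu$. Let $\varepsilon\to0$.
\end{proof}

\section{Exact entanglement cost of a four-level channel}
\label{sec:example}

With indices in $\mathbb Z_4$, consider the point-to-point channel
\begin{equation}\label{eq:example}
\cN(\xi)=\frac13\,\xi+\frac13\sum_x\langle x|\xi|x\rangle
\big(\proj{x+1}+\proj{x-1}\big).
\end{equation}
Its Choi state is modeled on the ``punch card'' states with which additivity was
disproved in \cite{LMR}.

\begin{proposition}[Failure of the original formula]
The channel \eqref{eq:example} satisfies
\[
\Epar(\cN)=\Eseq(\cN)=\log_2\tfrac32<\log_2\tfrac53=E_\kappa(\cN).
\]
\end{proposition}

\begin{proof}
Let $\ket u=\sum_x\ket{xx}$ and $\ket v=\sum_x(-1)^x\ket{xx}$. Let $F$ be the swap, and
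let $O$ project onto the span of the $\ket{xy}$ with $x-y$ odd. Then $F$ and $O$ commute,
and
\[
3J=\proj u+O,\qquad\proj u^\Gamma=F,\qquad\proj v^\Gamma=F(\1-2O).
\]

For the upper bounds, put
\[
3X_1=\1+\tfrac12\proj u-\tfrac12\proj v,\qquad 3X_2=\1+\tfrac12\proj u .
\]
We have $3(X_1\pm J)^\Gamma=(\1\pm F)(\1\pm O)\ge0$. Since $\langle v|v\rangle=4$, we
also have $X_2\pm X_1\ge0$. The operator $X_2$ is PPT and $\tro X_2=\frac32\1$, so
$K\le K_2\le\frac32$. The operator $X_1+\frac13\sum_x\proj{xx}$ is positive, hence
feasible for $K_1$, and its marginal is $\frac53\1$. So $K_1\le\frac53$.

For the lower bounds, take $\rho=\1/4$ and $0\le\theta\le1$, and define
\[
4Y_1=\1-\theta\proj v,\qquad Y_0^\Gamma=FY_1^\Gamma .
\]
The operator $Y_1^\Gamma$ is positive and commutes with $F$, so $Y_1\pm Y_0\ge_10$.
Clearly $Y_1\le\rho\ox\1$. From $\tr\1=16$, $\tr F=4$, $\tr O=8$, and $\tr FO=0$,
\[
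\tr JY_0=\tfrac1{12}\tr\big[(F+O)(F-\theta\1+2\theta O)\big]=\frac{4+\theta}3 .
\]
Taking $\theta=1$ in \eqref{eq:dual} gives $K_1\ge\frac53$. For $\theta=\frac12$, the
missing inequality $\rho\ox\1+Y_1\ge0$ holds as well, and \eqref{eq:two} gives
$K\ge\frac32$. Theorem~\ref{thm:seq} finishes the proof.
\end{proof}

\section{Concluding remarks}

For finite-dimensional channels, the exact parallel and sequential PPT costs are equal,
additive, and computed by one SDP of size polynomial in the dimensions. Among these
channels, the original formula of \cite{WW} holds precisely when $K_1=K$.

Two questions remain. Lemma~\ref{lem:close} uses the finiteness of $\tr\1$, and we have
not determined whether the two costs agree for every infinite-dimensional channel. Also,
the parallel protocol uses only a bounded number of ebits beyond $n\log_2K$, whereas our
sequential protocol gives an excess of $o(n)$. It would be interesting to know whether a
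bounded excess is possible in the sequential setting.

\end{document}
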